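# A SHORT PROOF OF THE CORNET–VIAL THEOREM ON LIPSCHITZIAN SOLUTIONS OF PERTURBED PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Cornet and Vial concerns nonlinear programs with data that are twice continuously differentiable in the variable and depend, together with their gradients, in a Lipschitzian way on a parameter. The constraint gradients are assumed independent, the constraint set weakly convex, and a strong second order condition is assumed with a constant large enough to offset the nonconvexity of that set. The minimizer and its multiplier are then locally unique and Lipschitzian. We give a short, self-contained proof of the full theorem. After a change of variables that makes the constraint mapping affine and free of the parameter, one inequality yields existence, uniqueness and the Lipschitz bound.

**Key words.** Lipschitzian stability, nonlinear programming, weak convexity, quadratic growth

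**AMS subject classifications.** 90C31, 90C30

**1. Introduction.** The subject of this paper is the dependence on $\alpha$ of the solutions and multipliers of the problem

$$P(\alpha)\qquad \text{minimize } f(x,\alpha)\quad\text{subject to}\quad g(x,\alpha)\in Q,\quad x\in U.$$

Here $U\subset\mathbb R^n$ is open, $Q\subset\mathbb R^m$ is closed, and $\alpha$ ranges over a metric space $P$.

The main theorem of Cornet and Vial (1986) extends a Kuhn–Tucker pair of $P(\alpha^0)$ to a Lipschitzian family of locally unique minimizers and multipliers. It requires smooth data, independent constraint gradients, weak convexity of $Q$, and a second order condition whose constant outweighs the nonconvexity of $Q$. Since $Q$ need not be convex, the result applies to projections on weakly convex sets as well as to ordinary equality and inequality constraints.

We prove this theorem under its original hypotheses. We first choose coordinates, depending on $\alpha$, in which $g(\cdot,\alpha)$ equals the linearization of $g(\cdot,\alpha^0)$ at the reference point. The feasible set then no longer moves. Taylor's formula next shows that the objective grows quadratically away from every nearby stationary point. Finally, we compare a minimizer for one parameter with a stationary point for another. Three choices of the stationary point in this one comparison give persistence of the minimizer, the Lipschitz bound, and uniqueness. The only tools are differential calculus, compactness, the contraction principle and the classical inverse function theorem.

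The original proof also uses the classical inverse and implicit function theorems. It consists of six lemmas followed by a three-term estimate of $\langle\lambda^2-\lambda^1,g(x^2,\alpha^2)-g(x^1,\alpha^1)\rangle$. We need neither that estimate, nor the auxiliary problem with an extra variable, nor the tangent cone of a preimage, nor the separate persistence argument based on upper semicontinuity. Our second order estimate involves a single value of the parameter and so has no mixed error terms. Avoiding the auxiliary problem also bypasses a gap in the original argument (Remark 2).

We now place the proof in the literature. For equality and inequality constraints, stability without strict complementarity goes back to Robinson (1980) and Kojima (1980). Cornet and Laroque (1987) treated convex $Q$ by an implicit function theorem for Lipschitzian mappings. The later theory of full stability, begun by Levy, Poliquin and Rockafellar (2000), gives characterizations in much wider settings; see Benko and Rockafellar (2024), (2026). The work in that theory closest to the present setting is by Mordukhovich, Nghia and Pham (2017), who allow metric parameter spaces and balance a modulus of strong monotonicity against a threshold of prox-regularity. These results rest on prox-regularity and second order generalized differentiation. To deduce the Cornet–Vial theorem from them, one would still have to verify their hypotheses for the moving feasible set. We use none of them.

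Each of our ingredients has a precedent. The coordinates are a parametric form of the local submersion theorem, and such coordinates are used systematically in optimization by Jongen, Jonker and Twilt (2000). Uniform quadratic growth as a route to stability is developed by Bonnans and Shapiro (2000, §5.1). The comparison of two objectives on a fixed set is the argument of Shapiro (1992); see also Bonnans and Shapiro (2000, Prop. 4.32). The squared increment in (3.8) below is an instance of composing a function with an increasing convex one, as in Fenchel (1953). Our contribution is to combine these devices so that they prove the whole theorem. We have not found this proof in the literature.

The theorem and two applications are stated in §2, and §3 contains the main proofs.

**2. Statement of the theorem and two consequences.** Vectors carry the Euclidean norm and matrices the operator norm, and $M^*$ is the transpose of $M$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. The symbols $\nabla$, $D$, $D^2$ always refer to the first argument.

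For $y\in Q$, Clarke's tangent cone $T_Q(y)$ consists of the vectors $v$ with the following property: whenever $y_k\to y$ in $Q$ and $\theta_k\to0$ with $\theta_k>0$, there are $v_k\to v$ with $y_k+\theta_kv_k\in Q$. The normal cone is
$$N_Q(y)=\{\mu\mid\langle\mu,v\rangle\le0\text{ for all }v\in T_Q(y)\}.$$

DEFINITION 1 (Vial (1983), Cornet and Vial (1986)). The closed set $Q$ is *weakly convex with constant $\rho\ge0$ at $y^0\in Q$* if, for some $\varepsilon>0$,
$$\langle\mu,y'-y\rangle\le\frac\rho2\,\|\mu\|\,\|y'-y\|^2\qquad\text{for all }y,y'\in Q\cap B(y^0,\varepsilon),\ \mu\in N_Q(y).$$

*Assumptions A.0.*

(i) $U\subset\mathbb R^n$ is open and $(P,d)$ is a metric space.

(ii) The functions $f,g_1,\dots,g_m:U\times P\to\mathbb R$ are of class $C^2$ in $x$. They and their gradients are locally Lipschitzian on $U\times P$, and their Hessians are continuous on $U\times P$.

(iii) $m=m_1+m_2$ and $Q=\{0\}^{m_1}\times C$, where $C\subset\mathbb R^{m_2}$ is nonempty and closed. Either of $m_1,m_2$ may be zero.

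The subscripts $E$ and $I$ select the first $m_1$ and the last $m_2$ coordinates of a vector, or rows of a matrix. The first order conditions of $P(\alpha)$ are
$$\nabla f(x,\alpha)+Dg(x,\alpha)^*\lambda=0,\qquad g(x,\alpha)\in Q,\qquad\lambda\in N_Q(g(x,\alpha)).\tag{2.1}$$
Given a solution $(x^0,\alpha^0,\lambda^0)$ of (2.1), put
$$y^0=g(x^0,\alpha^0),\qquad A=Dg(x^0,\alpha^0),\qquad H=D^2f(x^0,\alpha^0)+\sum_{i=1}^m\lambda_i^0D^2g_i(x^0,\alpha^0).$$

*Assumption A.1.* The rows of $A$ are linearly independent.

*Assumption A.2.* $Q$ is weakly convex with constant $\rho\ge0$ at $y^0$.

*Assumption A.3.* For some $a\ge0$ and $c>0$,
$$\langle Hh,h\rangle+a\langle\nabla f(x^0,\alpha^0),h\rangle^2+a\|A_Eh\|^2\ge c\|h\|^2\qquad\text{for all }h\in\mathbb R^n.$$

*Assumption A.4.* $c>\rho\,\|\lambda_I^0\|\,\|A_I\|^2$.

THEOREM 2.1 (Cornet and Vial). *Suppose that* (A.0) *holds and that $(x^0,\alpha^0,\lambda^0)$ satisfies* (2.1) *and* (A.1)–(A.4). *Then there are neighborhoods $U'\subset U$ of $x^0$ and $V'$ of $\alpha^0$, and mappings $x(\cdot):V'\to U'$ and $\lambda(\cdot):V'\to\mathbb R^m$, with these properties:*

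(i) *both mappings are Lipschitzian;*

(ii) *$x(\alpha^0)=x^0$ and $\lambda(\alpha^0)=\lambda^0$;*

(iii) *for $\alpha\in V'$, the problem $P(\alpha)$ restricted to $U'$ has $x(\alpha)$ as its only minimizer, and $\lambda(\alpha)$ is the only multiplier satisfying* (2.1) *with $x(\alpha)$;*

(iv) *for $\alpha\in V'$, no other point of $U'$ is a local minimizer of $P(\alpha)$ or satisfies* (2.1) *with some multiplier.*

*Remark 1.* We state (A.4) in the form in which Cornet and Vial use it in their proofs. Parts (i)–(iii) are their theorem. Part (iv) makes explicit the uniqueness among local minimizers announced in their abstract.

*Remark 2.* Lemma 3.0 of Cornet and Vial (1986) is meant to remove the term in $\nabla f$ from (A.3). Its proof passes to the problem of minimizing $v$ subject to $f(x,\alpha)-v=0$ and $g(x,\alpha)\in Q$, and asserts that the new problem satisfies (A.3) without that term.

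This can fail. Take $n=m=m_2=1$, $f=x-x^2$, $g=-x$, $Q=(-\infty,0]$, $x^0=0$ and $\lambda^0=1$. All the hypotheses hold with $a=3$, $c=1$, $\rho=0$. In the variables $(v,x)$, the new Lagrangian has Hessian $\operatorname{diag}(0,-2)$. This form is negative at $(1,1)$, which is orthogonal to the gradient $(-1,1)$ of the only equality constraint. The theorem is nevertheless true, and Lemma 3.3 below works with (A.3) directly.

Both applications given by Cornet and Vial are recovered. The first concerns projections.

COROLLARY 2.2. *Let $x^0$ be a local minimizer of $\|x-\alpha^0\|$ on a closed set $Q\subset\mathbb R^n$. Suppose that $Q$ is weakly convex with constant $\rho$ at $x^0$ and that $\rho\|x^0-\alpha^0\|<1$. Then, for some neighborhood $U'$ of $x^0$, every $\alpha$ near $\alpha^0$ has a unique nearest point $x(\alpha)$ in $Q\cap U'$. The mapping $x(\cdot)$ is Lipschitzian and $x(\alpha^0)=x^0$.*

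*Proof.* For $v\in T_Q(x^0)$, comparing $x^0$ with points $x^0+\theta_kv_k\in Q$ gives $\langle\alpha^0-x^0,v\rangle\le0$. So the theorem applies with $f=\frac12\|x-\alpha\|^2$, $g=x$, $m_1=0$, $\lambda^0=\alpha^0-x^0$, $a=0$ and $c=1$. ∎

The second is the classical result for equality and inequality constraints (see Robinson (1980)). In this case (2.1) is the usual Kuhn–Tucker system, and (A.1) and (A.3) can be weakened. We write $A_i$ for the $i$th row of $A$.

COROLLARY 2.3. *Suppose that* (A.0) *holds with $C=-\mathbb R_+^{m_2}$ and that $(x^0,\alpha^0,\lambda^0)$ satisfies* (2.1). *Let $J=\{i>m_1\mid\lambda_i^0>0\}$, and assume:*

(C.1) *the rows $A_i$ with $y_i^0=0$ are linearly independent;*

(C.2) *$\langle Hh,h\rangle>0$ whenever $h\ne0$, $\langle\nabla f(x^0,\alpha^0),h\rangle=0$, $A_Eh=0$ and $A_Jh=0$.*

*Then the conclusions of Theorem 2.1 hold.*

**3. Proofs.** After a translation, $x^0=0$. We assume throughout (A.0), (A.1), and (2.1) at $(0,\alpha^0,\lambda^0)$. Assumptions (A.2)–(A.4) enter only in Lemma 3.3.

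By (A.1) there is a matrix $R$ with $AR=\mathrm{Id}$. The first lemma replaces the moving feasible set by the fixed closed set
$$Z=\{z\in\mathbb R^n\mid y^0+Az\in Q\},$$
which contains $0$.

LEMMA 3.1. *There are an open ball $W$ centered at $0$, a neighborhood $V$ of $\alpha^0$, and a Lipschitzian mapping $\psi:W\times V\to U$ with $\psi(0,\alpha^0)=0$, such that the following hold.*

(a) *Each $\psi(\cdot,\alpha)$ is a $C^2$ diffeomorphism onto an open set, and*
$$g(\psi(z,\alpha),\alpha)=y^0+Az.\tag{3.1}$$

(b) *If $K\subset W$ is a neighborhood of $0$, then some open neighborhood $U'$ of $0$ lies in $\psi(K,\alpha)$ for all $\alpha$ near $\alpha^0$.*

(c) *For $F(z,\alpha)=f(\psi(z,\alpha),\alpha)$, the gradient $\nabla F$ is Lipschitzian and the Hessian $D^2F$ is continuous on $W\times V$. Moreover $\nabla F(0,\alpha^0)=\nabla f(0,\alpha^0)$ and $D^2F(0,\alpha^0)=H$.*

*Proof.* We invert the mapping
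$$\Phi(x,\alpha)=x+R\,[g(x,\alpha)-y^0-Ax].$$
It satisfies $g=y^0+A\Phi$, $\Phi(0,\alpha^0)=0$ and $D\Phi(0,\alpha^0)=\mathrm{Id}$. Choose $X=\bar B(0,4r)\subset U$ and $V$ so that, on $X\times V$, the mappings $g$, $Dg$, $\nabla f$ are bounded and Lipschitzian and $\|D\Phi-\mathrm{Id}\|\le\frac12$. Shrink $V$ so that $\|\Phi(0,\alpha)\|\le r$, and let $W=B(0,r)$.

For $(z,\alpha)\in W\times V$, the mapping $x\mapsto x-\Phi(x,\alpha)+z$ is a $\frac12$-contraction of $X$ into its interior. Hence $\Phi(x,\alpha)=z$ has exactly one solution $x=\psi(z,\alpha)$ in $X$. This solution is interior to $X$ and satisfies (3.1). If also $x'=\psi(z',\alpha')$, then
$$\tfrac12\|x-x'\|\le\|\Phi(x,\alpha)-\Phi(x',\alpha)\|\le\|z-z'\|+\|\Phi(x',\alpha')-\Phi(x',\alpha)\|,$$
so $\psi$ is Lipschitzian. The inverse function theorem, applied for fixed $\alpha$, gives (a). For (b), use continuity to choose an open $U'\subset X$ containing $0$ with $\Phi(U',\alpha)\subset K$ for all $\alpha$ near $\alpha^0$.

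For (c), we have
$$D\psi=D\Phi(\psi,\alpha)^{-1},\qquad\nabla F=D\psi^*\,\nabla f(\psi,\alpha).\tag{3.2}$$
Inversion is bounded and Lipschitzian on the matrices within $\frac12$ of $\mathrm{Id}$, so $\nabla F$ is Lipschitzian. Differentiating (3.2) in $z$ shows that $D^2F$ is continuous. Since $D\psi(0,\alpha^0)=\mathrm{Id}$, the value of $\nabla F(0,\alpha^0)$ is as stated. Finally, let $L=f(\cdot,\alpha^0)+\langle\lambda^0,g(\cdot,\alpha^0)\rangle$. By (3.1), $F(\cdot,\alpha^0)$ differs from $L(\psi(\cdot,\alpha^0))$ by an affine function. As $\nabla L(0)=0$, the chain rule gives $D^2F(0,\alpha^0)=D^2L(0)=H$. ∎

In the new variable, $P(\alpha)$ becomes the minimization of $F(\cdot,\alpha)$ on $Z\cap W$. Call $z\in Z\cap W$ *stationary for $\alpha\in V$* if, for some $\lambda$,
$$\nabla F(z,\alpha)+A^*\lambda=0,\qquad\lambda\in N_Q(y^0+Az).\tag{3.3}$$
Differentiating (3.1) gives $Dg\,D\psi=A$, whence $\nabla F+A^*\lambda=D\psi^*(\nabla f+Dg^*\lambda)$. Thus (3.3) is equivalent to (2.1) at $x=\psi(z,\alpha)$, with the same $\lambda$. Applying $R^*$ to (3.3) shows that this multiplier can only be
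$$\Lambda(z,\alpha)=-R^*\nabla F(z,\alpha),$$
which is a Lipschitzian function of $(z,\alpha)$. In particular, $0$ is stationary for $\alpha^0$ and $\Lambda(0,\alpha^0)=\lambda^0$.

LEMMA 3.2. *For $\alpha\in V$, every local minimizer $z$ of $F(\cdot,\alpha)$ on $Z\cap W$ is stationary for $\alpha$.*

*Proof.* Since $z+\ker A\subset Z$, the gradient $\nabla F(z,\alpha)$ is orthogonal to $\ker A$. It therefore equals $-A^*\lambda$ for some $\lambda$. Given $v\in T_Q(y^0+Az)$, take $\theta_k\downarrow0$ and $v_k\to v$ with $y^0+Az+\theta_kv_k\in Q$. Then $z+\theta_kRv_k\in Z$, and local minimality gives $0\le\langle\nabla F(z,\alpha),Rv\rangle=-\langle\lambda,v\rangle$. ∎

LEMMA 3.3. *Under* (A.2)–(A.4), *there are $b>0$, a closed ball $K\subset W$ of positive radius centered at $0$, and a neighborhood $V_1\subset V$ of $\alpha^0$, such that*
$$F(z',\alpha)-F(z,\alpha)\ge b\|z'-z\|^2\tag{3.4}$$
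*whenever $\alpha\in V_1$, $z,z'\in Z\cap K$, and $z$ is stationary for $\alpha$.*

*Proof.* By (A.4), pick $\sigma$ and $b>0$ with $\rho\|\lambda_I^0\|\|A_I\|^2<\sigma<\sigma+3b<c$. Let $\varepsilon$ be as in Definition 1. By (A.3), Lemma 3.1(c) and continuity, we can choose $K$ and $V_1$ so that $y^0+AK\subset B(y^0,\varepsilon)$ and, for all $p,q\in K$ and $\alpha\in V_1$,
$$\langle D^2F(p,\alpha)h,h\rangle+a\langle\nabla F(q,\alpha),h\rangle^2\ge(\sigma+3b)\|h\|^2\qquad(h\in\ker A_E),\tag{3.5}$$
$$\rho\,\|\Lambda_I(p,\alpha)\|\,\|A_I\|^2\le\sigma,\qquad a\,|F(p,\alpha)-F(q,\alpha)|\le1.\tag{3.6}$$

Let $z,z',\alpha$ be as in the statement. Put $h=z'-z$, $\lambda=\Lambda(z,\alpha)$ and $\Delta=F(z',\alpha)-F(z,\alpha)$. The set $Q$ and its tangent cones lie in $\{0\}^{m_1}\times\mathbb R^{m_2}$. Hence $A_Eh=0$ and $(0,\lambda_I)\in N_Q(y^0+Az)$. Stationarity, weak convexity and (3.6) now give
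$$-2\langle\nabla F(z,\alpha),h\rangle=2\langle(0,\lambda_I),Ah\rangle\le\rho\|\lambda_I\|\|A_Ih\|^2\le\sigma\|h\|^2.$$
By Taylor's formula and the mean value theorem, there are $p,q$ on the segment $[z,z']$ with
$$2\Delta=2\langle\nabla F(z,\alpha),h\rangle+\langle D^2F(p,\alpha)h,h\rangle,\qquad\Delta=\langle\nabla F(q,\alpha),h\rangle.\tag{3.7}$$
Together with (3.5), these relations yield
$$\Delta\,(2+a\Delta)=2\Delta+a\Delta^2\ge-\sigma\|h\|^2+(\sigma+3b)\|h\|^2=3b\|h\|^2.\tag{3.8}$$
By (3.6), $1\le2+a\Delta\le3$. Therefore $\Delta\ge b\|h\|^2$. ∎

*Proof of Theorem 2.1.* Let $\ell$ be a Lipschitz constant of $\nabla F$. For each $\alpha\in V_1$, choose a minimizer $z(\alpha)$ of $F(\cdot,\alpha)$ on the nonempty compact set $Z\cap K$. If $z\in Z\cap K$ is stationary for $\beta\in V_1$, then
$$\begin{aligned}
b\|z(\alpha)-z\|^2&\le F(z(\alpha),\beta)-F(z,\beta)\\
&\le[F(z(\alpha),\beta)-F(z(\alpha),\alpha)]-[F(z,\beta)-F(z,\alpha)]\\
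&\le\ell\,d(\alpha,\beta)\,\|z(\alpha)-z\|.
\end{aligned}$$
The first line is (3.4), the second uses the minimality of $z(\alpha)$, and the third is the mean value inequality for $F(\cdot,\beta)-F(\cdot,\alpha)$ on the ball $K$. Hence
$$\|z(\alpha)-z\|\le\frac\ell b\,d(\alpha,\beta)\qquad\text{whenever }z\in Z\cap K\text{ is stationary for }\beta.\tag{3.9}$$
We use (3.9) three times.

*First take $\beta=\alpha^0$ and $z=0$.* This shows that $z(\alpha^0)=0$ and that $z(\alpha)\to0$ as $\alpha\to\alpha^0$. Define
$$x(\alpha)=\psi(z(\alpha),\alpha),\qquad\lambda(\alpha)=\Lambda(z(\alpha),\alpha),$$
so that (ii) holds. Take $U'$ from Lemma 3.1(b). Choose a neighborhood $V'\subset V_1$ of $\alpha^0$ on which $z(\alpha)$ is interior to $K$ and $x(\alpha)\in U'\subset\psi(K,\alpha)$.

For $\alpha\in V'$, Lemma 3.2 shows that $z(\alpha)$ is stationary. So $x(\alpha)$ satisfies (2.1), with the unique multiplier $\lambda(\alpha)$. Any other feasible point of $U'$ is $\psi(z',\alpha)$ for some $z'\in Z\cap K$ different from $z(\alpha)$, and by (3.4) it has a larger objective value. This proves (iii).

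*Next take $\beta\in V'$ and $z=z(\beta)$.* This shows that $z(\cdot)$ is Lipschitzian on $V'$. Since $\psi$ and $\Lambda$ are Lipschitzian, (i) follows.

*Finally take $\beta=\alpha\in V'$.* This shows that $z(\alpha)$ is the only point of $Z\cap K$ stationary for $\alpha$. Since $U'\subset\psi(K,\alpha)$, Lemma 3.2 and the equivalence of (2.1) with (3.3) give (iv). ∎

*Proof of Corollary 2.3.* Shrink $U$ and $P$ so that the constraints with $y_i^0<0$ are strictly satisfied throughout $U\times P$. They do not affect the feasible set, and their multipliers vanish in (2.1), so we may delete them. Now $y^0=0$ and (A.1) holds. The proof of the theorem used (A.2)–(A.4) only through the conclusion of Lemma 3.3, so it suffices to establish that conclusion.

By (2.1), the condition $\langle\nabla f(0,\alpha^0),h\rangle=0$ in (C.2) follows from $A_Eh=0$ and $A_Jh=0$. Hence there are $a,b>0$ with
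$$\langle Hh,h\rangle+a\|A_Jh\|^2>2b\qquad\text{for all unit vectors }h\in\ker A_E.$$
This is the lemma of Debreu (1952): if it failed for $a=k$, $b=1/k$ and every $k$, a cluster point of the offending unit vectors would violate (C.2).

Choose $K$ and $V_1$ so that this inequality persists with $D^2F(p,\alpha)$ in place of $H$, for all $p\in K$ and $\alpha\in V_1$. As $\lambda_i^0>0$ for $i\in J$, we may also require
$$2\Lambda_i(p,\alpha)\ge a|A_i(q-p)|\qquad(i\in J,\ p,q\in K,\ \alpha\in V_1).$$

Take $z,z',\alpha,h,\lambda,\Delta$ as in the proof of Lemma 3.3. For every $i$, the Kuhn–Tucker conditions and feasibility give $\lambda_iA_iz=0$ and $\lambda_iA_iz'\le0$. Thus $\lambda_iA_ih\le0$, and
$$2\langle\nabla F(z,\alpha),h\rangle=2\sum_i|\lambda_i|\,|A_ih|\ge a\|A_Jh\|^2.$$
Since $A_Eh=0$, the first formula in (3.7) gives $2\Delta\ge2b\|h\|^2$, which is (3.4). ∎
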